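# A Short Proof of Acceleration for Affine-Coupling Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax problems that weight $J$ smooth losses of a $d$-dimensional parameter are common in robust and fair learning. Lezane, Langer and Koolen (2026) showed that, for simplex weights and a barrier-compatible regularizer, they can be solved at rate $\mathcal O(L/T^2)$. Each iteration uses one Jacobian and $\widetilde{\mathcal O}(dJ^2+J^{3.5})$ operations. The central step of their proof bounds a *cross-evaluation gap* along an interior-point path. We give a shorter proof. A Newton step does not change when the quadratic part of the objective is replaced by its tangent at the point where the step lands. After this replacement, the cross-evaluation gap is an ordinary optimality gap, and two tangent lines on a segment bound it. The argument recovers the original guarantees under the original assumptions. It also improves the gap of the iterates from $\mathcal O(\tau^{-1/2})$ to $2\nu/\tau$, where $\tau$ is the path parameter and $\nu$ the barrier parameter.

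## 1 Introduction

This paper concerns the problem

$$
\min_{w\in\mathbb R^d}P(w),\qquad P(w):=\sup_{\lambda\in\Lambda}\Phi(\lambda,w),\qquad \Phi(\lambda,w):=\langle\lambda,f(w)\rangle-R(\lambda), \tag{1}
$$

with smooth losses $f:\mathbb R^d\to\mathbb R^J$, a compact convex set $\Lambda\subset\mathbb R^J$ and a convex regularizer $R$. On the simplex $\Delta_J$, the choice $R=0$ gives the worst of the $J$ losses, and negative entropy gives their soft maximum.

Lezane, Langer and Koolen (2026), henceforth LLK, run an accelerated method in $w$ and choose each $\lambda$ by path-following in dimension $J$. Their main result is that this attains the rate $\mathcal O(L/T^2)$ at a cost of $\widetilde{\mathcal O}(dJ^2+J^{3.5})$ per iteration. It consists of their Theorems 3.1, 3.2 and 4.2 and Corollary 4.3.

The obstacle is a mismatch between the two loops. Path-following controls the optimality gap of the inner problem, while the outer loop needs the larger cross-evaluation gap. How much extra analysis does this mismatch require? We show that it requires very little, and prove all four statements with the following simplifications.

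**1. One Newton estimate serves both loops.** We apply the textbook estimate for a Newton step to a linearized inner objective. This single application keeps the iterate near the central path and reduces its cross-evaluation gap to an optimality gap (Lemma 4.2). The gradient bound $G$ drops out of the accuracy certificate.

**2. The gap bound is one-dimensional.** LLK introduce the exact minimizer of the barrier problem and split the gap into quadratic, barrier and Bregman terms. They then quote two theorems that compare an approximate minimizer with the exact one. We use none of these steps: the gap is concave along a segment, and two tangents bound it (Theorem 4.1).

**3. The centering phase is optional.** We prove LLK's iteration bound for their two-phase method. We also show that starting from uniform weights removes the first phase. The data then enter the iteration count only through a logarithm (Corollary 4.3).

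### 1.1 Literature review

With exactly solved subproblems, the accelerated rate is known for finite maxima (Nesterov, 2004, §2.3), for monotone compositions (Lan, 2015), and for regularized problems of the form (1) (Lan and Zhang, 2023). Drusvyatskiy and Paquette (2019) allow inexact solutions, including solutions computed through the dual. Vladarean et al. (2023) use a conditional-gradient inner loop. Fomin and Gasnikov (2026) treat a small dual block by cutting planes when the primal block is strongly convex. Our outer analysis is the usual potential argument, as in Tseng (2008), and we claim no new idea there.

The algorithm, the inner objective and Theorems 3.1 and 3.2 are due to LLK. Short-step path-following and its initialization at the analytic center are classical (Nesterov and Nemirovski, 1994). For a linear objective, our Theorem 4.1 reduces to the accuracy bound of Nesterov (2004, Theorem 4.2.7).

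The cross-evaluation gap is the gap function of the generalized Frank–Wolfe method (see Zhao, 2026). The usual conversion of an optimality gap into such a gap loses a square root and involves the curvature of the objective (Braun et al., 2022, Proposition 1.12). Lemma 4.2 avoids this conversion. Its closest precedent is the practice of reading a dual feasible point off the Newton system in barrier methods for linear and quadratic programs (see, e.g., Anstreicher et al., 1993).

| | LLK | This paper |
|---|---|---|
| Proof of the gap bound | exact center, distance and value estimates, Bregman identity | two tangents |
| Gap of the iterates | $\mathcal O\big(\nu/\tau+G/\sqrt{L\tau}\big)$ | $2\nu/\tau$ |
| Damped Newton phase | used | optional |

*Table 1: The two analyses of the inner loop.*

### 1.2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_H=(v^\top Hv)^{1/2}$. Let $V$ be the linear space parallel to the affine hull of $\Lambda$. Functions on $\operatorname{relint}\Lambda$ are differentiated along $V$. If $V=\{0\}$ there is no inner problem, so we exclude this case when discussing barriers.

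**Definition 1.1 (Self-concordance).** A convex $C^3$ function $F$ on $\operatorname{relint}\Lambda$ is *self-concordant* if $|\nabla^3F(\mu)[v,v,v]|\le2\|v\|_{\nabla^2F(\mu)}^3$ for all $\mu$ and all $v\in V$. It is a *$\nu$-self-concordant barrier* if, in addition, it tends to $+\infty$ at the relative boundary and $|\langle\nabla F(\mu),v\rangle|\le\sqrt\nu\,\|v\|_{\nabla^2F(\mu)}$.

**Definition 1.2 (Newton step and decrement).** Let $\nabla^2F(\mu)$ be positive definite on $V$. The *Newton step* is the vector $\Delta\in V$ with $\nabla F(\mu)+\nabla^2F(\mu)\Delta\perp V$; this is LLK's KKT system. The *decrement* is

$$
\delta(\mu,F):=\|\Delta\|_{\nabla^2F(\mu)}=\max_{0\ne v\in V}\frac{|\langle\nabla F(\mu),v\rangle|}{\|v\|_{\nabla^2F(\mu)}}. \tag{2}
$$

The following assumption of LLK is in force throughout.

**Assumption 1.1 (Affine coupling).**

- $\Lambda$ is nonempty, compact and convex, and has a $\nu$-self-concordant barrier $B$.
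- $R:\Lambda\to\mathbb R$ is convex, and $cR+B$ is self-concordant for every $c\ge0$.
- For each $\lambda\in\Lambda$, the function $\langle\lambda,f(\cdot)\rangle$ is convex and $L$-smooth with $L>0$, and its gradient has norm at most $G$.

We quote only textbook facts, all from Nesterov (2004). First, $\nu\ge1$ (Lemma 4.3.1). Next, let $F$ be self-concordant and tend to $+\infty$ at the relative boundary of $\Lambda$. Then $\nabla^2F$ is positive definite on $V$ (Theorem 4.1.3), and with $\delta=\delta(\mu,F)$:

- **Full step** (Theorem 4.1.14). If $\delta<1$, then $\mu+\Delta\in\operatorname{relint}\Lambda$ and $\delta(\mu+\Delta,F)\le\delta^2/(1-\delta)^2$.
- **Damped step** (Theorem 4.1.12). The point $\mu+\Delta/(1+\delta)$ lies in $\operatorname{relint}\Lambda$ and lowers $F$ by at least $\delta-\log(1+\delta)$.

LLK quote both step estimates as well. We need the second only to count the steps of their centering phase.

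## 2 Acceleration with a Dual Oracle

The outer loop is that of LLK. Start from $A_0=0$ and $w_1^{ag}=w_1$, and set

$$
\alpha_t=\frac{1+\sqrt{1+4LA_{t-1}}}{4L},\qquad A_t=A_{t-1}+\alpha_t,\qquad \eta_t=\frac{\alpha_t^2}{A_t}.
$$

With $M_t:=\nabla f(w_t^{md})\in\mathbb R^{d\times J}$ and a point $\lambda_t\in\Lambda$ supplied by the inner loop, the updates are

$$
w_t^{md}=\frac{A_{t-1}w_t^{ag}+\alpha_tw_t}{A_t},\qquad
w_{t+1}=w_t-\alpha_tM_t\lambda_t,\qquad
w_{t+1}^{ag}=\frac{A_{t-1}w_t^{ag}+\alpha_tw_{t+1}}{A_t}. \tag{3}
$$

In particular, $w_{t+1}^{ag}=w_t^{md}-\eta_tM_t\lambda_t$. The step sizes satisfy

$$
\frac1{4L}\le\eta_t\le\frac1{2L},\qquad \frac{t^2}{16L}\le A_t\le\frac{t^2}{2L}. \tag{4}
$$

The first pair of bounds follows from $4L\alpha_t^2=A_t+\alpha_t$. The second follows by summing $\sqrt{A_t}-\sqrt{A_{t-1}}=\alpha_t/(\sqrt{A_t}+\sqrt{A_{t-1}})\in[\sqrt{\eta_t}/2,\sqrt{\eta_t}]$.

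## 3 Main results

### 3.1 Cross-evaluation gap

For a convex quadratic $S$ on $\mathbb R^J$, possibly affine, define the cross-evaluation gap

$$
\mathcal E_S(\mu,\lambda):=\langle\nabla S(\mu),\mu-\lambda\rangle+R(\mu)-R(\lambda).
$$

It depends on $S$ only through $\nabla S(\mu)$. For affine $S$ it equals $(S+R)(\mu)-(S+R)(\lambda)$. Iteration $t$ uses the quadratic

$$
S_t(\lambda):=\tfrac{\eta_t}2\|M_t\lambda\|^2-\langle\lambda,f(w_t^{md})\rangle .
$$

**Theorem 3.1 (Cross-evaluation gap).** Let $\mu,\lambda\in\Lambda$ and $x=w_t^{md}-\eta_tM_t\mu$. Then

$$
\Phi(\lambda,x)-\Phi(\mu,x)\le\mathcal E_{S_t}(\mu,\lambda)+\tfrac L2\|x-w_t^{md}\|^2 .
$$

**Theorem 3.2 (Accelerated algorithm).** Suppose that the iterates (3) satisfy, for every $t$ and some $\epsilon_t\ge0$,

$$
P(w_{t+1}^{ag})-\Phi(\lambda_t,w_{t+1}^{ag})\le\epsilon_t+\tfrac L2\|w_{t+1}^{ag}-w_t^{md}\|^2. \tag{5}
$$

Then, for every $u\in\mathbb R^d$ and $T\ge1$,

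$$
P(w_{T+1}^{ag})-P(u)\le\frac{8}{T^2}\Big(L\|w_1-u\|^2+\sum_{t=1}^Tt^2\epsilon_t\Big).
$$

Both proofs are in Appendix A. The case $\epsilon_t=0$ contains LLK's rate for an exact fixed-point oracle (their Theorem 2.2). By Theorem 3.1, condition (5) holds as soon as

$$
\mathcal E_{S_t}(\lambda_t,\lambda)\le\epsilon_t\qquad\text{for all }\lambda\in\Lambda. \tag{6}
$$

It remains to compute such a $\lambda_t$.

## 4 Interior-Point Method and cross-evaluation gap

Fix a convex quadratic $S$, and for $\tau>0$ put

$$
F_\tau:=\tau(S+R)+B .
$$

Adding a convex quadratic preserves self-concordance, so $F_\tau$ is self-concordant. It tends to $+\infty$ at the relative boundary, because the convex function $S+R$ is bounded below on $\Lambda$. The facts of Section 1.2 therefore apply to it.

### 4.1 A Certificate for General Barriers

**Theorem 4.1 (Inner problem upper bound).** Let $\mu\in\operatorname{relint}\Lambda$ satisfy $\delta(\mu,F_\tau)\le\theta<1$, and put $\rho=\theta/(1-\theta)$. Then, for all $\lambda\in\Lambda$,

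$$
\mathcal E_S(\mu,\lambda)\le\frac{\nu+(\sqrt\nu+\theta)\rho}{\tau}+\frac{\rho}{\sqrt\tau}\,\|\lambda-\mu\|_{\nabla^2S}.
$$

The proof is in Appendix B.1. To recover LLK's Theorem 4.2, take $S=S_t$ and $\theta=\beta^2$ with $\beta\in[0,1)$. We have $\|\lambda-\mu\|_{\nabla^2S_t}\le2G\sqrt{\eta_t}$, $\ \sqrt\nu+\theta\le(1+\beta)\sqrt\nu$ and $(1+\beta)\rho\le\beta/(1-\beta)$. Hence

$$
\mathcal E_{S_t}(\mu,\lambda)\le\frac\nu\tau+\frac{\sqrt\nu}{\tau}\,\frac\beta{1-\beta}+\frac\beta{1-\beta}\,\frac{2G\alpha_t}{\sqrt{\tau A_t}} .
$$

This is their bound without its nonnegative term $(-\beta-\log(1-\beta))/\tau$.

### 4.2 Path-Following Method

The algorithm needs Theorem 4.1 only for affine $S$, where the last term vanishes. Put $\kappa:=1+1/(15\sqrt\nu)$.

**Lemma 4.2 (One step recenters and certifies).** Suppose that $\delta(\mu,F_\tau)\le1/4$. Let $\tau'=\kappa\tau$, let $\Delta$ be the Newton step of $F_{\tau'}$ at $\mu$, and let $\mu'=\mu+\Delta$. Then $\mu'\in\operatorname{relint}\Lambda$,

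$$
\delta(\mu',F_{\tau'})\le\frac14,\qquad\text{and}\qquad \mathcal E_S(\mu',\lambda)\le\frac{2\nu}{\tau'}\quad\text{for all }\lambda\in\Lambda .
$$

The proof is in Appendix B.2. Now let $\Lambda=\Delta_J$ and $B(\lambda)=-\sum_j\log\lambda_j$, so that $\nu=J$. For $z\in\mathbb R^J$ write $\operatorname{osc}z=\max_{i,j}(z_i-z_j)$.

> **Algorithm 1** (inner loop at iteration $t$, with $S=S_t$)
>
> 1. Initialize in one of two ways.
>    - **(a) LLK's start.** Set $\tau=1$ and $\mu=\arg\min(R+B)$. Take damped Newton steps on $F_1$ until $\delta(\mu,F_1)\le1/4$.
>    - **(b) Uniform start.** Set $\mu=\mathbf 1/J$, $\ H=\operatorname{osc}\nabla(S_t+R)(\mu)$ and $\tau=1/(4(L+H))$.
> 2. Replace $\tau$ by $\kappa\tau$ and take one full Newton step on $F_\tau$. Repeat until $2J/\tau\le\epsilon_t$.
> 3. Return $\lambda_t=\mu$.

With start (a), this is LLK's Algorithm 2 with an explicit stopping test.

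**Corollary 4.3 (Rate and inner complexity).** Let $w_\star$ minimize $P$, let $D=\|w_1-w_\star\|$, and let $\operatorname{osc}f(w_\star)\le S_\star$. Run (3) with Algorithm 1 and $\epsilon_t=L/t^4$. Then

$$
P(w_{T+1}^{ag})-P(w_\star)\le\frac{8L(D^2+2)}{T^2}.
$$

Put $K=G^2/L+2G\sqrt{D^2+2}+S_\star$ and $K_R=\operatorname{osc}\nabla R(\mathbf 1/J)$, and write $\log_+=\max(\log,0)$. The number $N_t$ of Newton steps at iteration $t$ satisfies

$$
N_t\le
\begin{cases}
38K+1+16\sqrt J\,\log_+\!\big(2Jt^4/L\big)&\text{with start (a)},\\[3pt]
1+16\sqrt J\,\log\!\big(8Jt^4\,(L+K+K_R)/L\big)&\text{with start (b)}.
\end{cases}
$$

The same conclusions hold if step 2 is stopped earlier at any point satisfying (6).

The proof is in Appendix B.3. LLK assume $L\ge1$. Since $G\sqrt{D^2+2}\le GD+G^2+1$, case (a) then implies their bound

$$
N_t=\mathcal O\big(G^2+\sqrt J\log(JGt)+G^2/L+G\sqrt{D^2+\log t}+S_\star\big).
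$$

Here $G$ is read as $\max(G,1)$ inside the logarithm, so that this term is positive. In case (b), $K_R=0$ for every permutation-invariant regularizer, including LLK's quadratic and entropic examples.

## 5 Implementation

An outer iteration evaluates $f$ and its Jacobian once, and forms $M_t^\top M_t$ in $\mathcal O(dJ^2)$ operations. Each Newton step then takes one evaluation of $(\nabla R,\nabla^2R)$ and $\mathcal O(J^3)$ operations. By Corollary 4.3, the linear algebra per outer iteration costs

$$
\mathcal O(dJ^2+J^3N_t)=\widetilde{\mathcal O}(dJ^2+J^{3.5}).
$$

Together with the rate in Corollary 4.3, this is LLK's main result. With start (a), the notation treats $K$ as a constant, as theirs does. With start (b), it hides only a logarithm. Neither start requires knowing $G$, $D$ or $S_\star$.

## Appendix A. Proofs for the Acceleration

Write $y=w_t^{md}$.

**Proof of Theorem 3.1.** We have $-\nabla S_t(\mu)=f(y)+M_t^\top(x-y)$. So $\xi:=f(x)+\nabla S_t(\mu)$ is the first-order Taylor remainder of $f$, and

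$$
\Phi(\lambda,x)-\Phi(\mu,x)=\mathcal E_{S_t}(\mu,\lambda)+\langle\lambda,\xi\rangle-\langle\mu,\xi\rangle .
$$

Smoothness gives $\langle\lambda,\xi\rangle\le\frac L2\|x-y\|^2$, and convexity gives $\langle\mu,\xi\rangle\ge0$. ∎

**Proof of Theorem 3.2.** Let $g=M_t\lambda_t$, the gradient of $\Phi(\lambda_t,\cdot)$ at $y$. Since $w_{t+1}^{ag}=y-\eta_tg$, condition (5), smoothness and $L\eta_t\le1/2$ give

$$
P(w_{t+1}^{ag})\le\Phi(\lambda_t,y)-(\eta_t-L\eta_t^2)\|g\|^2+\epsilon_t\le\Phi(\lambda_t,y)-\tfrac{\eta_t}2\|g\|^2+\epsilon_t .
$$

By convexity, $\Phi(\lambda_t,y)\le P(z)+\langle g,y-z\rangle$ for every $z$. Use this at $z=w_t^{ag}$ with weight $A_{t-1}$, and at $z=u$ with weight $\alpha_t$. Since $A_ty-A_{t-1}w_t^{ag}=\alpha_tw_t$, we get

$$
\begin{aligned}
A_tP(w_{t+1}^{ag})-A_{t-1}P(w_t^{ag})-\alpha_tP(u)
&\le\alpha_t\langle g,w_t-u\rangle-\tfrac{\alpha_t^2}2\|g\|^2+A_t\epsilon_t\\
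&=\tfrac12\|w_t-u\|^2-\tfrac12\|w_{t+1}-u\|^2+A_t\epsilon_t .
\end{aligned}
$$

Summing over $t$ yields

$$
A_T\big(P(w_{T+1}^{ag})-P(u)\big)+\tfrac12\|w_{T+1}-u\|^2\le\tfrac12\|w_1-u\|^2+\sum_{t=1}^TA_t\epsilon_t, \tag{7}
$$

and (4) finishes the proof. ∎

## Appendix B. Path-following algorithm

### B.1 Cross-evaluation gap bound

**Proof of Theorem 4.1.** We may assume $v:=\lambda-\mu\ne0$. Restrict to the segment from $\mu$ to $\lambda$ by setting

$$
\varphi(s)=F_\tau(\mu+sv),\qquad b(s)=B(\mu+sv),\qquad e(s)=\tau\,\mathcal E_S(\mu,\mu+sv).
$$

Put $r=\sqrt{\varphi''(0)}>0$ and $q=\tau\|v\|_{\nabla^2S}^2$. Both $q$ and $b''(0)$ are at most $r^2$. The function $e$ is concave on $[0,1]$ with $e(0)=0$. For $0\le s<1$,

$$
e'(s)=b'(s)-\varphi'(s)+sq,\qquad
\varphi'(s)\ge\varphi'(0)+\frac{sr^2}{1+sr},\qquad
(1-s)\,b'(s)\le\nu. \tag{8}
$$

The identity holds because $S$ is quadratic. For the first inequality, self-concordance says that $(\varphi'')^{-1/2}$ is 1-Lipschitz. Hence $\varphi''(s)\ge r^2/(1+sr)^2$, and we integrate. For the second, we may assume $b'(s)>0$. The barrier inequality then gives $(-1/b')'\ge1/\nu$ on $[s,1)$, and integrating gives $1/b'(s)\ge(1-s)/\nu$.

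By (2), $|\varphi'(0)|\le\theta r$. Also $b'(0)\le\sqrt\nu\,r$, so $e'(0)\le(\sqrt\nu+\theta)r$. If $r\le\rho$, the claim follows from $e(1)\le e'(0)$.

Otherwise take $s=\rho/r<1$. Then (8) gives $\varphi'(s)\ge-\theta r+\rho r/(1+\rho)=0$. The tangents to $e$ at $0$ and at $s$ now give

$$
e(1)\le s\,e'(0)+(1-s)\,e'(s)\le(\sqrt\nu+\theta)\rho+\nu+sq .
$$

Finally, $sq=\rho q/r\le\rho\sqrt q$. Divide by $\tau$. ∎

### B.2 One Newton step

**Proof of Lemma 4.2.** We have $F_{\tau'}=\kappa F_\tau-(\kappa-1)B$, and $\nabla^2F_{\tau'}$ dominates both $\nabla^2F_\tau$ and $\nabla^2B$. The maximum formula in (2) gives

$$
\delta(\mu,F_{\tau'})\le\frac\kappa4+(\kappa-1)\sqrt\nu\le\frac4{15}+\frac1{15}=\frac13 .
$$

Let $\bar S$ be the affine function tangent to $S$ at $\mu'$, and let $\bar F=\tau'(\bar S+R)+B$. Then $\nabla^2\bar F\preceq\nabla^2F_{\tau'}$ everywhere. Because $S$ is quadratic, $\nabla S(\mu)+\nabla^2S\,\Delta=\nabla S(\mu')=\nabla\bar S$. Therefore

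$$
\nabla\bar F(\mu)+\nabla^2\bar F(\mu)\Delta=\nabla F_{\tau'}(\mu)+\nabla^2F_{\tau'}(\mu)\Delta\ \perp\ V .
$$

So $\Delta$ is also the Newton step of $\bar F$ at $\mu$, and

$$
\delta(\mu,\bar F)=\|\Delta\|_{\nabla^2\bar F(\mu)}\le\|\Delta\|_{\nabla^2F_{\tau'}(\mu)}\le\tfrac13 .
$$

The full-step estimate, applied to $\bar F$, gives $\mu'\in\operatorname{relint}\Lambda$ and $\delta(\mu',\bar F)\le1/4$.

Both claims follow from this bound. At $\mu'$, the functions $F_{\tau'}$ and $\bar F$ have the same gradient, and $F_{\tau'}$ has the larger Hessian. So (2) gives $\delta(\mu',F_{\tau'})\le1/4$. Theorem 4.1, applied to the affine function $\bar S$ with $\theta=1/4$, gives

$$
\mathcal E_S(\mu',\lambda)=\mathcal E_{\bar S}(\mu',\lambda)\le\frac{\nu+(\sqrt\nu+1/4)/3}{\tau'}\le\frac{2\nu}{\tau'}. \qquad ∎
$$

### B.3 Overall complexity

**Proof of Corollary 4.3.** Let $(\mu_0,\tau_0)$ be the initial values in Algorithm 1. We first check that step 1 ends with $\delta(\mu,F_{\tau_0})\le1/4$.

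*Start (a).* Since $\mu_0$ minimizes $R+B$, every $\mu\in\operatorname{relint}\Delta_J$ satisfies

$$
F_1(\mu_0)-F_1(\mu)\le S_t(\mu_0)-S_t(\mu)\le\langle\nabla S_t(\mu_0),\mu_0-\mu\rangle\le\operatorname{osc}\nabla S_t(\mu_0).
$$

Each damped step lowers $F_1$ by at least $\frac14-\log\frac54>\frac1{38}$. So there are at most $38\operatorname{osc}\nabla S_t(\mu_0)$ such steps.

*Start (b).* Here $\nabla B(\mu_0)\perp V$ and $\nabla^2B(\mu_0)=J^2I$. The coordinates of any $v\in V$ sum to zero, so

$$
|\langle\nabla F_{\tau_0}(\mu_0),v\rangle|\le\tau_0H\|v\|_1\le\tfrac14\|v\|_{\nabla^2B(\mu_0)} .
$$

By (2), $\delta(\mu_0,F_{\tau_0})\le1/4$.

*Path-following.* Lemma 4.2 now applies at every pass through step 2, so the output satisfies (6). Since $\log\kappa\ge(\kappa-1)/\kappa\ge1/(16\sqrt J)$, the number of passes is at most

$$
1+16\sqrt J\,\log_+\frac{2J}{\tau_0\epsilon_t}. \tag{9}
$$

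Theorems 3.1 and 3.2, with $\sum_tt^{-2}\le2$, give the stated rate.

*Size of the data.* Taking $u=w_\star$ in (7) and using (4) shows that $\|w_t-w_\star\|^2\le D^2+2$ for all $t$. This uses only (6), so it also holds under earlier stopping. The point $w_t^{md}$ is a convex combination of $w_1,\dots,w_t$ and obeys the same bound.

The vertices of the simplex belong to $\Lambda$, so each $f_j$ is $G$-Lipschitz, and the entries of $M_t^\top M_t\mu_0$ lie in $[-G^2,G^2]$. Hence

$$
\operatorname{osc}\nabla S_t(\mu_0)\le2\eta_tG^2+\operatorname{osc}f(w_t^{md})\le G^2/L+2G\sqrt{D^2+2}+S_\star=K .
$$

With start (a), there are thus at most $38K$ damped steps, and $\tau_0=1$. With start (b), $1/\tau_0\le4(L+K+K_R)$. Substituting into (9) gives the two bounds on $N_t$. ∎
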